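# Exact Recovery of the Number of Elliptical Clusters by the Quadratic Score and Its Logarithmic Version

Claude

*Autonomous unpublished manuscript*

**Abstract:** The quadratic score of Coraggio and Coretto ranks clusterings and is designed to find groups generated by elliptically symmetric distributions. Its bootstrap estimate is known to converge under high-level assumptions, but this does not say which clustering wins. We show that the answer depends on the tails of the clusters. If the density generators are log-concave and non-Gaussian, and the centers are sufficiently far apart, maximizing the score recovers the exact number of clusters, with no penalty and no fixed upper bound on that number. If one cluster is Laplace, or Student-t with finite variance, the selected number diverges at every separation. Scoring the logarithm of the Mahalanobis distance removes this failure. The resulting criterion recovers the exact number of sufficiently separated unimodal elliptical clusters with unknown and possibly different generators, Cauchy clusters included. No score built on a positive unimodal elliptical density has this property. The recovery results persist under small non-elliptical perturbations and extend to the bootstrap selection rule, with no convergence assumption on the competing algorithms.

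**Keywords:** cluster validation; number of clusters; elliptical distributions; classification likelihood; resampling methods

**MSC:** 62H30; 62G20

## 1. Introduction

A criterion for choosing among clusterings is useful only if its optimum describes the groups one is looking for. Coraggio and Coretto [1] take these groups to be elliptically symmetric, and name the Gaussian, Student-t, Laplace and logistic laws as examples. They propose a hard and a smooth quadratic score, and select a clustering by a bootstrap confidence limit for the score. In [2], they prove that the bootstrap estimate converges, provided that the output of the clustering method converges. Neither paper determines whether the highest score belongs to the generating clusters. It is not even clear that one elliptical cluster scores higher than all ways of cutting it into pieces.

The same question arises for other criteria. The hard score is the Gaussian classification likelihood [3], which also underlies cross-entropy clustering [4] and the Bayesian score of [5]. The smooth score is the conditional classification likelihood, introduced by Baudry [6] to study the ICL criterion [7]. Baudry proves consistency of a penalized version over a bounded range of models, with a target defined as the population optimum. Coretto and Hennig [8] relate the population optimum of the mixture likelihood to well-separated nonparametric groups, when their number is given. When the number is estimated, misspecification is a serious obstacle: the posterior number of mixture components diverges under arbitrarily small misspecification [9]. Recent remedies estimate a common generator by kernel smoothing [10], or allow a specified discrepancy for each component [11].

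In this article, we study the maximizers of the scores over all numbers of clusters. The main result (Proposition 5) gives exact recovery, in the population and in the sample, at a separation that does not grow with the sample size. It holds for the quadratic score when the generators are log-concave and non-Gaussian. It holds for a logarithmic version of the score under essentially no condition beyond unimodality, and no generator has to be estimated. We also prove that the bootstrap rule selects the right number (Proposition 6), that the quadratic score fails for heavy tails (Proposition 7), and that substituting another elliptical likelihood cannot give a universal remedy (Proposition 8).

Three earlier ideas are closely related to ours. The logarithmic loss is that of Tyler's scatter estimator [12], and Roizman, Jonckheere and Pascal [13] use the corresponding membership weights to fit a given number of clusters. What is new here is that the loss determines that number. Chia and Nakano [14] use elliptical level sets to prove a determinant inequality for decompositions of a unimodal elliptical density, which we strengthen for log-concave generators. Finally, György, Linder, Chou and Betts [15] show that Gaussian tails separate finite from infinite codebooks in entropy-constrained quantization with squared error. Proposition 7 is an analogue of their negative result in which every cluster has its own scatter matrix.

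Section 2 defines the scores and the data model. Section 3 states the results, Section 4 discusses their scope, and Section 5 concludes. All proofs are in Appendix A.

## 2. Scoring Elliptical Clusters

A *triplet* $\xi=(\pi,\mu,\Sigma)$ consists of a weight $\pi>0$, a center $\mu\in\mathbb R^p$ and a positive definite scatter matrix. Put $d(x,\xi)=(x-\mu)^\top\Sigma^{-1}(x-\mu)$. The quadratic score and its logarithmic version are

$$\mathrm{qs}(x,\xi)=\log\pi-\tfrac12\log\det\Sigma-\tfrac12\,d(x,\xi),\tag{1}$$

$$\mathrm{ls}(x,\xi)=\log\pi-\tfrac12\log\det\Sigma-\tfrac p2\log d(x,\xi).\tag{2}$$

We write $s$ for either one. Rescaling $\Sigma$ does not change (2). For that score we identify triplets with proportional scatter matrices, and measure distances between triplets after normalizing $\det\Sigma=1$.

A *clustering* $\theta=(\theta_1,\dots,\theta_K)$ is a finite list of triplets whose weights sum to one, considered up to order. Its length is $K(\theta)$, and $\Theta$ is the set of clusterings of all lengths. The hard and smooth point-wise scores are

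$$h(x,\theta)=\max_k s(x,\theta_k),\qquad t(x,\theta)=\sum_k\tau_k\,s(x,\theta_k),\qquad \tau_k=\frac{e^{s(x,\theta_k)}}{\sum_l e^{s(x,\theta_l)}}.$$

For $X\sim P$, let $H(\theta)=\mathbb E\,h(X,\theta)$ and $T(\theta)=\mathbb E\,t(X,\theta)$. The pair $(\sigma,S)$ stands for either $(h,H)$ or $(t,T)$, and statements about $S$ hold for both. We use the same notation for lists whose weights do not sum to one.

**Definition 1** (Elliptical mixtures). *A generator is a nonincreasing function $g:[0,\infty)\to[0,\infty)$, strictly decreasing on some interval, such that $g(|x|^2)$ is a probability density on $\mathbb R^p$ with a finite absolute moment of some positive order. Given generators $g_1,\dots,g_{K_0}$ and a clustering $\theta^0$ with triplets $\theta_j^0=(w_j,\mu_j^0,\Sigma_j^0)$, put*

$$f=\sum_{j=1}^{K_0}w_jf_j,\qquad f_j(x)=(\det\Sigma_j^0)^{-1/2}\,g_j\big(d(x,\theta_j^0)\big).\tag{3}$$

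*The separation is $\Delta=\min_{i\ne j}|\mu_i^0-\mu_j^0|$, with $\Delta=\infty$ if $K_0=1$. We consider two settings:*

*(Q) $s=\mathrm{qs}$, and every $g_j$ is log-concave and non-Gaussian;*

*(L) $s=\mathrm{ls}$, and the generators are arbitrary.*

Whenever $s=\mathrm{qs}$, generators are scaled so that $\Sigma_j^0$ is the covariance matrix of $f_j$. This only fixes the parametrization.

**Remark 1.** Up to scaling, (Q) includes the logistic generator $e^{-u}/(1+e^{-u})^2$, the power exponential generators $\exp(-u^\beta)$ with $\beta>1$, and the Pearson type II generators $(1-u)_+^\beta$ with $\beta>0$. Setting (L) also includes the Gaussian law, the Laplace generator $\exp(-\sqrt u)$, and every Student-t law. Uniform clusters are excluded because, on the line, they tie with their subdivisions under the hard scores.

### Sample Scores and Bootstrap Selection

On a finite sample both scores are unbounded, so we use the capped score

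$$s_n(x,\xi)=\min\{s(x,\xi),\log(n\pi)\}.$$

For the quadratic score the cap is inactive whenever $\det\Sigma\ge n^{-2}$. Define $\sigma_n$ from $s_n$ as above. For independent $X_1,\dots,X_n\sim P$, let $S_n(\theta)=n^{-1}\sum_i\sigma_n(X_i,\theta)$. Let $\Theta_n$ be the set of clusterings whose weights are all at least $\underline\pi_n$, where $\underline\pi_n\to0$. No other constraint is imposed.

In the bootstrap procedure of [1,2], each method $m$ in a finite list $\mathcal M_n$ is fitted to $B$ resamples. Each fit $\hat\theta^{(m,b)}$ is then scored on the original sample. For fixed $\alpha\in(0,1)$, the selected method $\hat m$ maximizes the lower confidence limit

$$L^{(m)}=\inf\Big\{y:\frac1B\sum_{b=1}^B\mathbb I\{S_n(\hat\theta^{(m,b)})\le y\}\ge\frac\alpha2\Big\}.\tag{4}$$

In the notation of [2] (Algorithm 1), this limit is $\widetilde W_n+\widetilde L_n/\sqrt n$.

## 3. Theoretical Analysis

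Our approach is to bound what a single triplet can add to the score by a multiple of its weight. Weights sum to one, so such a bound controls every number of clusters at once.

### 3.1. Properties of the Scoring Functions

Consider first one standardized cluster, with density $f(x)=g(|x|^2)$ and triplet $\xi^0=(1,0,I)$. Put $z(x)=s(x,\xi^0)$. Then $f=\gamma(z)$, where

$$\gamma(y)=g\big((-2y)_+\big)\ \text{ for qs},\qquad \gamma(y)=g\big(e^{-2y/p}\big)\ \text{ for ls}.$$

The function $\gamma$ is nondecreasing, so $\Gamma(y)=\int_{-\infty}^y\gamma$ is convex.

**Proposition 1** (Weight bound). *Let $s=\mathrm{ls}$, or let $s=\mathrm{qs}$ with $g$ log-concave. Then every triplet satisfies*

$$\int\Gamma\big(s(x,\xi)\big)\,dx\le\pi,\tag{5}$$

*with equality at $\xi^0$. Under (Q), there are also $C,\nu>0$ such that $\gamma(y)\le C\min\{1,e^{(1+\nu)y}\}$.*

**Proposition 2** (No splitting). *Let $P$ have density (3). Let $s=\mathrm{ls}$, or let $s=\mathrm{qs}$ with log-concave generators, possibly Gaussian.*

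*(i) If $K_0=1$, then $\theta^0$ is the unique maximizer of both $H$ and $T$ over $\Theta$.*

*(ii) Suppose that the generators coincide, that $w_j(\det\Sigma_j^0)^{-1/2}$ does not depend on $j$, and that the sets $\{f_j>0\}$ are disjoint. Then $\theta^0$ is the unique maximizer of $H$ over $\Theta$.*

The balance condition in (ii) is condition (C2) of [1,2]. The supports of the clusters may touch.

**Remark 2.** Let $f$ be elliptical with a log-concave generator and covariance $\Sigma$. Write $f=\sum_k\pi_kq_k$, where the $q_k$ are arbitrary densities with means $\mu_k$ and covariances $\Sigma_k$. The clustering with these triplets has $H(\theta)\ge\sum_k\pi_k\int q_k\,\mathrm{qs}(\cdot,\theta_k)$. Part (i) therefore gives

$$\prod_k\left(\frac{\sqrt{\det\Sigma_k}}{\pi_k}\right)^{\pi_k}\ge\sqrt{\det\Sigma}.\tag{6}$$

The inequality of [14] has the weighted arithmetic mean $\sum_k\sqrt{\det\Sigma_k}$ on the left. The score requires the stronger geometric mean version, which fails for heavy tails by Proposition 7.

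Overlapping clusters require strict inequalities. For a baseline function $b$, define the gain per unit of weight,

$$G(\xi,b)=\frac1\pi\int\big(s(x,\xi)-b(x)\big)_+f(x)\,dx.$$

Put $\psi=\Gamma(z)/f$ on $\{f>0\}$, and $\psi=0$ elsewhere. Since $\Gamma(z)$ vanishes wherever $f$ does, Proposition 1 gives $\int\psi f=1$.

**Proposition 3** (Rigidity). *Under (Q) or (L):*

*(i) $G(\xi,z-\psi)\le1$ for all $\xi$;*

*(ii) $\sup_{\xi\notin U}G(\xi,z-\psi)<1$ for every neighborhood $U$ of $\xi^0$;*

*(iii) $\sup_\xi G(\xi,z)<1$.*

Taking weight $\pi$ away from the existing triplets costs at least $\pi$. By (iii), a new triplet earns back only a fixed fraction of this cost, however small or elongated it is. This is why no penalty will be needed.

**Proposition 4** (Tails and remote triplets). *Assume (Q) or (L), and write $z_U(x)=\inf_{\xi\in U}s(x,\xi)$.*

*(i) For every $\eta>0$, there are a compact neighborhood $U$ of $\xi^0$ and a compact set $\Omega$ on which $z$ is finite, such that $\int_{\Omega^c}(s(\cdot,\xi)-z_U)_+f\le\eta\pi$ for all $\xi$.*

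*(ii) $\sup\{G(\xi,z):|\mu|\ge R\}\to0$ as $R\to\infty$.*

### 3.2. Consistency of the Selected Number of Clusters

Fix a tolerance $\rho>0$. A clustering *matches* $\theta^0$ if it has $K_0$ different entries lying within distance $\rho$ of $\theta_1^0,\dots,\theta_{K_0}^0$, respectively. Its *excess* $\mathrm{ex}(\theta)$ is the smallest possible total weight of the remaining entries. If there is no match, put $\mathrm{ex}(\theta)=1$. Thus $\mathrm{ex}(\theta)=0$ means that $\theta$ has exactly $K_0$ triplets, each within $\rho$ of its generating triplet.

**Proposition 5** (Exact recovery). *Assume (Q) or (L). Fix $\rho$ and the weights, scatter matrices and generators in (3). There are $\Delta_0,\varepsilon,c>0$ such that the following hold whenever $\Delta\ge\Delta_0$ and $P$ is any distribution with density at most $(1+\varepsilon)f$.*

*(i) The population score attains its maximum over $\Theta$, and*

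$$S(\theta)\le\max_\Theta S-c\,\mathrm{ex}(\theta)\qquad\text{for all }\theta\in\Theta.\tag{7}$$

*(ii) Suppose that $n\underline\pi_n/\log^2n\to\infty$. Almost surely, for all large $n$, the sample score attains its maximum over $\Theta_n$, and*

$$S_n(\theta)\le\max_{\Theta_n}S_n-c\,\mathrm{ex}(\theta)\qquad\text{for all }\theta\in\Theta_n.\tag{8}$$

*In particular, every maximizer in (i) or (ii) has exactly $K_0$ clusters, each within $\rho$ of its generating triplet.*

For example, $\underline\pi_n=\log^3n/n$ allows competitors with as many as $n/\log^3n$ clusters. Since (8) is uniform, it applies to the output of any algorithm with values in $\Theta_n$.

**Proposition 6** (Bootstrap selection). *In the setting of Proposition 5, let $\underline\pi_n\ge n^{-1/2}\log^2n$, and let $B=B_n\ge1$ be arbitrary. Assume that:*

*(M1) every method $m\in\mathcal M_n$ returns members of $\Theta_n$ with $K(m)$ clusters;*

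*(M2) some method maximizes the score of each resample over the $K_0$-cluster members of $\Theta_n$, within a deterministic tolerance $o(\underline\pi_n)$.*

*Then, almost surely, $K(\hat m)=K_0$ for all large $n$.*

**Remark 3.** Condition (M2) does not require knowing $K_0$, since the list may contain such a method for every $K\le1/\underline\pi_n$. The other methods may be randomized or unstable. The convergence assumptions (A2) and (A4) of [2] are not imposed on any method.

### 3.3. Failure of Likelihood-Based Scores

**Proposition 7** (Divergence under heavy tails). *Let $s=\mathrm{qs}$. Let $P$ have finite second moments and a bounded continuous density $f$ with $\sup_xf(x)e^{\delta|x|^2}=\infty$ for every $\delta>0$. Then $S$ has no maximizer in $\Theta$. Moreover, for every $K$ there are $\theta'\in\Theta$ and $c>0$ such that, almost surely, for all large $n$,*

$$\sup_{K(\theta)\le K}S_n(\theta)\le S_n(\theta')-c.\tag{9}$$

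*Consequently, if $\hat\theta_n$ maximizes $S_n$ over $\Theta_n$ within $o(1)$, then $K(\hat\theta_n)\to\infty$ almost surely.*

The gap in (9) does not shrink, so a penalty that vanishes for each fixed $K$ cannot prevent divergence. The bound also applies to the limit (4) of every method with at most $K$ clusters, including one that returns the generating parameters.

One might try to replace the Gaussian density in (1) with a heavier-tailed density. No such choice works for all generators.

**Proposition 8** (Every likelihood splits some cluster). *Let $g_*$ be a strictly positive generator, and use the score $\log\{\pi(\det\Sigma)^{-1/2}g_*(d(x,\xi))\}$. There is a density (3) with $K_0=1$ for which some two-cluster solution has a larger value of $S$ than every one-cluster solution.*

## 4. Discussion

The results give the following picture for sufficiently separated clusters.

| Cluster distributions | Quadratic score | Logarithmic score |
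|---|---|---|
| Logistic, Pearson II, power exponential with $\beta>1$ | Selects $K_0$ | Selects $K_0$ |
| Gaussian | Not treated here for $K_0\ge2$ | Selects $K_0$ |
| Laplace, Student-t with finite variance, power exponential with $\beta<1$ | Selected number diverges | Selects $K_0$ |
| Student-t with infinite variance | Population score is $-\infty$ | Selects $K_0$ |

The last column has a geometric explanation. The region where a triplet has logarithmic score above $y$ has volume proportional to $\pi e^{-y}$, whatever its center and shape. Dividing the weight among several triplets therefore creates no additional volume at any level. For a unimodal elliptical law, the most probable set of a given volume is a central ellipsoid, and a single triplet supplies these ellipsoids at all levels simultaneously. The kernel $|x|^{-p}$ is not integrable, so Proposition 8 does not apply to it.

The results have three main limitations. First, $\Delta_0$ comes from a compactness argument and is not explicit. Some separation is necessary, since clusters with equal centers and shapes form one elliptical cluster. Second, the Gaussian generator lies on the boundary of the log-concave class and lacks the strict tail bound of Proposition 1. Overlapping Gaussian clusters are thus covered only under (L). Third, (M2) requires approximate global optimization by one method, and we make no claim about its computational cost.

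## 5. Conclusions

The quadratic score recovers the exact number of sufficiently separated clusters for a nonparametric class of light-tailed elliptical laws, although its Gaussian form is misspecified for all of them. It fails for the Student-t and Laplace laws, which are among its intended applications. Replacing $d$ by $p\log d$ gives exact recovery for the whole class of Definition 1, with the same description of clusters by triplets and the same bootstrap selection rule.

## Appendix A. Proofs

The letter $C$ denotes constants that may change from line to line, and $\omega$ is the volume of the unit ball. We ignore the null sets on which ls is infinite.

The sets $\{s(\cdot,\xi)>y\}$ are ellipsoids centered at $\mu$, or empty. With $a=\mathrm{qs}(\mu,\xi)$, their volumes are

$$\omega\pi e^{-a}\big(2(a-y)\big)_+^{p/2}\ \text{ for qs},\qquad \omega\pi e^{-y}\ \text{ for ls}.\tag{A1}$$

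Both are at most $C_p\pi e^{-y}$. If $\beta\ge0$ is nondecreasing, then $\beta(b)(s-b)_+\le\int_{-\infty}^s\beta$. Hence, for any measurable $b$, Fubini's theorem gives

$$\int\beta(b(x))\big(s(x,\xi)-b(x)\big)_+dx\le C_p\pi\int\beta(y)e^{-y}dy.\tag{A2}$$

For a list $\theta$ of length $K$ and a nonempty sublist $\vartheta$,

$$h-\log K\le t\le h,\qquad \sigma(x,\theta)\le\max\Big\{\sigma(x,\vartheta),\ \max_{\theta_k\text{ outside }\vartheta}s(x,\theta_k)\Big\}.\tag{A3}$$

Indeed, $t=\log\sum_ke^{s(x,\theta_k)}+\sum_k\tau_k\log\tau_k$, and $t(x,\theta)$ is a weighted average of $t(x,\vartheta)$ and the remaining scores. Also, multiplying all weights by $e^v$ adds $v$ to $\sigma$. These facts hold for capped scores as well.

**Proof of Proposition 1.** For ls, (A1) and polar coordinates give

$$\int\Gamma(s(x,\xi))\,dx=\pi\omega\int\gamma(y)e^{-y}dy=\pi\int f=\pi.$$

For qs, the integral equals $\pi e^{-a}\Phi(a)$, where

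$$\Phi(a)=\int\Gamma(a-|u|^2/2)\,du=\omega\int_0^\infty\gamma(a-v)(2v)^{p/2}dv.$$

This is finite because a log-concave generator decays at least exponentially. Since $g$ is log-concave and nonincreasing, $\gamma$ is log-concave on $\mathbb R$. Integrating a jointly log-concave function over one variable preserves log-concavity [16], so $\Phi$ is log-concave. Polar coordinates and differentiation under the first integral give

$$\Phi(0)=\frac1p\int|x|^2f(x)\,dx=1,\qquad\Phi'(0)=\int f=1.$$

The concave function $\log\Phi$ lies below its tangent at zero. Thus $\Phi(a)\le e^a$, which proves (5), with equality when $a=0$.

The last assertion is immediate if $\gamma$ vanishes on a half-line. It follows from concavity if some chord of $\log\gamma$ has slope greater than one. In the remaining case, $\gamma(y)e^{-y}$ is nonincreasing. Then $f/\phi$ is a nondecreasing function of $|x|^2$, where $\phi$ is the standard Gaussian density. Its covariance with $|x|^2$ under $\phi$ is $\int|x|^2f-p=0$. This forces $f/\phi$ to be constant, which (Q) excludes. □

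We will use two further facts. Convexity gives

$$\Gamma(y')+\gamma(y')(y-y')\le\Gamma(y).\tag{A4}$$

Also, $\gamma$ is strictly increasing on some open interval $J$. For qs, $J$ can be chosen inside $(-\infty,a)$ whenever $\Phi(a)>0$. To see this, put $y_0=\inf\{y:\gamma(y)>0\}<a$. On $(y_0,\infty)$, the function $\log\gamma$ is concave, nondecreasing and nonconstant, so it is strictly increasing on an initial interval.

**Proof of Proposition 2.** We prove (ii), which includes (i) for $H$. After a dilation, we may assume that $w_j=(\det\Sigma_j^0)^{1/2}$ for all $j$. Put $z_j=s(\cdot,\theta_j^0)$ and $E_j=\{f_j>0\}$. Then $w_jf_j=\gamma(z_j)$ and $\int_{E_j}\Gamma(z_j)=w_j$.

Let $H_0=\sum_j\int z_j\gamma(z_j)$, so that $H_0\le H(\theta^0)$. For any $\theta$, (A4), disjointness and (5) give

$$H(\theta)-H_0\le\sum_j\int_{E_j}\big[\Gamma(h(\cdot,\theta))-\Gamma(z_j)\big]\le\sum_k\int\Gamma(s(\cdot,\theta_k))-1\le0.$$

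Thus $\theta^0$ is a maximizer.

If $\theta$ is also a maximizer, equality in (A4) forces $h(\cdot,\theta)=z_j$ almost everywhere on the shell $\{z_j\in J\}$. So some $s(\cdot,\theta_k)$ equals $z_j$ on a set of positive measure. The functions qs and $\exp(-2\,\mathrm{ls}/p)$ are polynomials in $x$ that determine their triplets. Hence $\theta_k=\theta_j^0$. This holds for every $j$ and uses all the weight, so $\theta=\theta^0$.

Finally, $T\le H$, with equality for one cluster. This proves (i) for $T$. □

**Proof of Proposition 3.** Define

$$\mathcal D(y,y')=\Gamma(y)-\big[\Gamma(y')+\gamma(y')(y-y')\big]_+=\min\Big\{\Gamma(y),\int_{y'}^y\big(\gamma(v)-\gamma(y')\big)dv\Big\}\ge0.$$

By the definition of $\psi$,

$$\pi G(\xi,z-\psi)+\int\mathcal D\big(s(x,\xi),z(x)\big)\,dx=\int\Gamma(s(x,\xi))\,dx\le\pi.\tag{A5}$$

This proves (i). The second expression for $\mathcal D$, and strict monotonicity of $\gamma$ on $J$, show that

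$$y_n\to y\in J,\quad\mathcal D(y_n,y_n')\to0\quad\Longrightarrow\quad y_n'\to y.\tag{A6}$$

For (ii), suppose that $G(\xi_n,z-\psi)\to1$. It suffices to find a subsequence converging to $\xi^0$.

For qs, put $a_n=\mathrm{qs}(\mu_n,\xi_n)$. By (A5), $e^{-a_n}\Phi(a_n)\to1$. The tail bound of Proposition 1 gives $\Phi(a)\le Ce^{(1+\nu)a}$ for $a\le0$, and $\Phi(a)\le C(1+a)^{p/2+1}$ for $a\ge0$. Hence $(a_n)$ is bounded. Along a subsequence $a_n\to a$ with $\Phi(a)>0$, and we choose $J\subset(-\infty,a)$. For ls, put $a_n=a=0$.

Let $A_n$ be the positive multiple of $\Sigma_n^{1/2}$ with determinant $\pi_ne^{-a_n}$. For both scores,

$$s(\mu_n+A_nu,\xi_n)=a_n+z(u).$$

Changing variables in (A5) gives

$$\int\mathcal D\big(a_n+z(u),\,z(\mu_n+A_nu)\big)\,du\to0.$$

Along a further subsequence the integrand tends to zero almost everywhere. By (A6), for almost every $u$ in the nonempty open shell $\{a+z(u)\in J\}$,

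$$|\mu_n+A_nu|^2\to|u|^2-2a.$$

Quadratic polynomials that converge on a set of positive measure converge coefficient by coefficient. Thus $A_n^2\to I$, $A_n\mu_n\to0$ and $|\mu_n|^2\to-2a$. It follows that $A_n\to I$, $\mu_n\to0$, $a=0$ and $\pi_n\to1$. This proves (ii).

For (iii), suppose that $G(\xi_n,z)\to1$. Since $\psi\ge0$, we also have $G(\xi_n,z-\psi)\to1$, and so $\xi_n\to\xi^0$. Fatou's lemma then gives the contradiction

$$0=\lim_n\big[G(\xi_n,z-\psi)-G(\xi_n,z)\big]\ge\int\psi f=1.\qquad\square$$

**Proof of Proposition 4.** Fix a small compact neighborhood $U_0$ of $\xi^0$. On $\{|x|\ge1\}$ we have $z_{U_0}\ge\kappa z-C$, where $\kappa=1$ for ls and $\kappa=1+\nu/2$ for qs. Put $\beta(y)=\gamma((y+C)/\kappa)$. Then $f\le\beta(z_{U_0})$ on this set. Moreover, $\int\beta(y)e^{-y}dy<\infty$, by integrability of $f$ for ls and by the tail bound of Proposition 1 for qs.

Apply (A2) to $\min\{\beta,g(R^2)\}$. By dominated convergence, for $R$ large the region $\{|x|>R\}$ contributes at most $\eta\pi/2$ to the integral in (i), for all $\xi$ and all $U\subset U_0$. For qs, take $\Omega=\{|x|\le R\}$.

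For ls, given any $y$, we can choose $r$ and $U$ so small that $z_U\ge y$ on $\{|x|<r\}$. By (A1), this ball contributes at most $g(0)C_p\pi e^{-y}$. Take $y$ large and $\Omega=\{r\le|x|\le R\}$. This proves (i).

For (ii), take $\Omega\subset\{|x|\le R\}$ from (i). Since $z\ge z_U$, the complement of $\Omega$ contributes at most $\eta$ to $G(\xi,z)$. Consider an ellipsoid centered at $\mu$, with $|\mu|>R$. The volumes of its sections orthogonal to $\mu$ are nondecreasing towards the center. Therefore the slab $\{|x^\top\mu|\le R|\mu|\}$, which contains $\Omega$, holds at most a fraction $2R/|\mu|$ of its volume. With $y_1=\min_\Omega z$, we get

$$\int_\Omega(s(\cdot,\xi)-z)_+f\le g(0)\frac{2R}{|\mu|}\int_{y_1}^\infty C_p\pi e^{-y}dy.$$

Let $|\mu|\to\infty$, and then $\eta\to0$. □

We now turn to mixtures. Let $P^0$ be the joint law of $(X,Z)$, where $Z=j$ with probability $w_j$ and $X$ then has density $f_j$. Extend $P$ to pairs by using the same conditional law of $Z$ given $X$. Then $P\le(1+\varepsilon)P^0$. The labels are used only in the proofs. We write $Q\varphi=\int\varphi\,dQ$ for a measure $Q$.

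Put $\Lambda(x)=1+|x|^2$ under (Q), and $\Lambda(x)=1+\sum_j\big|\log|x-\mu_j^0|\big|$ under (L). In both cases $\Lambda(X)$ has a finite exponential moment of some positive order. Under (L), this uses the bounded density and the moment condition in Definition 1. By the Borel–Cantelli lemma, almost surely, for all large $n$,

$$\max_{i\le n}\Lambda(X_i)\le C\log n.\tag{A7}$$

**Lemma A1** (Baselines). *With the quantities fixed in Proposition 5, there are $\Delta_0,\varepsilon,\delta,\eta>0$ with the following property. If $\Delta\ge\Delta_0$ and $P\le(1+\varepsilon)P^0$, there are disjoint compact neighborhoods $U_j$ of $\theta_j^0$, of radius at most $\rho$, and functions $b_0,\dots,b_{K_0}$ of $(x,j)$ with $|b_i|\le C\Lambda$, such that:*

*(i) $b_0(x,j)\le\sigma(x,\vartheta)$ for all $\vartheta\in\prod_lU_l$, and the same holds for $\sigma_n$ when $n$ is large;*

*(ii) $P(s(\cdot,\xi)-b_0)_+\le(1-\delta)\pi$ for all $\xi$;*

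*(iii) $P(s(\cdot,\xi)-b_i)_+\le(1+\eta)\pi$ for $i\ge1$ and $\xi\notin U_i$;*

*(iv) $P(\sigma(\cdot,\theta^0)-b_i)\ge1+5\eta$ for $i\ge1$.*

**Proof.** Put $z_j=s(\cdot,\theta_j^0)$ and $G_j(\xi,b)=\pi^{-1}w_j\int(s(\cdot,\xi)-b)_+f_j$. An affine change of coordinates, followed by division of all weights by $w_j$, adds the same constant to every score. Propositions 3 and 4 therefore apply to cluster $j$, with a function $\psi_j\ge0$ satisfying $\int\psi_jf_j=1$. Their constants do not depend on the centers, and all sets attached to cluster $j$ are translated with $\mu_j^0$.

If $e^v\xi$ denotes $\xi$ with its weight multiplied by $e^v$, then

$$G_j(\xi,b-v)=e^vG_j(e^v\xi,b).\tag{A8}$$

Call cluster $j$ *remote* from $\xi$ if $|\mu-\mu_j^0|\ge\Delta/2$. At most one cluster is not remote. By Proposition 4(ii) and (A8), for each fixed $v$,

$$\sup_\xi\sum_{j\text{ remote from }\xi}G_j(\xi,z_j-v)\to0\qquad\text{as }\Delta\to\infty.\tag{A9}$$

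*The baseline $b_0$.* By Proposition 3(iii) and (A8), choose $\delta>0$ such that $G_j(\xi,z_j-2\delta)\le1-4\delta$ for all $j$ and $\xi$. Apply Proposition 4(i), with tolerance $\delta/K_0^2$, to triplets whose weight is multiplied by $K_0$. This gives $\Omega_j$ and $U_j$ such that

$$\sum_jw_j\int_{\Omega_j^c}\big(s(\cdot,\xi)-z_{U_j}+\log K_0\big)_+f_j\le\delta\pi.\tag{A10}$$

Shrink $U_j$ until its radius is at most $\rho$ and $|s(x,\xi)-z_j(x)|\le\delta$ for $x\in\Omega_j$ and $\xi\in U_j$. This preserves (A10), and the $U_j$ are disjoint for large $\Delta$. Define

$$b_0(x,j)=\begin{cases}z_j(x)-2\delta,&x\in\Omega_j,\\ z_{U_j}(x)-\log K_0,&x\notin\Omega_j.\end{cases}$$

Off $\Omega_j$, (i) follows from (A3). On $\Omega_j$, write $s_l=s(x,\vartheta_l)$. Then $s_j$ is bounded, whereas $s_l\to-\infty$ uniformly for $l\ne j$ as $\Delta\to\infty$. Hence, for large $\Delta$,

$$\sigma(x,\vartheta)-s_j\ge-\sum_{l\ne j}|s_l-s_j|e^{s_l-s_j}\ge-\delta.\tag{A11}$$

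This proves (i) for $\sigma$. It also holds for $\sigma_n$ when $n$ is large, because the cap is then inactive on $\Omega_j$ and $z_{U_j}$ is bounded above.

For large $\Delta$, (A9) and (A10) give

$$P^0(s(\cdot,\xi)-b_0)_+\le(1-4\delta+\delta+\delta)\pi.$$

Taking $\varepsilon\le\delta$ proves (ii).

*The baselines $b_i$, $i\ge1$.* Choose neighborhoods $U_i'$ of $\theta_i^0$ such that $e^{-v}U_i'\subset U_i$ for all small $v\ge0$. By Proposition 3(ii) for $U_i'$ and (A8), there is $v>0$ such that

$$G_i(\xi,z_i-\psi_i-v)\le1\qquad\text{for all }i\text{ and }\xi\notin U_i.$$

Put $\eta=v\min_jw_j/8$. Choose $N$ with $\int\min(\psi_j,N)f_j\ge1-\eta$ for every $j$, and define

$$b_i(x,j)=z_j(x)-\min\{\psi_j(x),N\}-v\,\mathbb I\{j=i\}.$$

Let $\xi\notin U_i$. Any one cluster contributes at most $\pi$ to $P^0(s(\cdot,\xi)-b_i)_+$, by the choice of $v$ and Proposition 3(i). By (A9), the remote clusters together contribute at most $\eta\pi/2$ for large $\Delta$. This gives (iii) for small $\varepsilon$.

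Finally, $\sigma(x,\theta^0)-b_i(x,j)$ is at least

$$r_i(x,j)=\min\{\psi_j(x),N\}+v\,\mathbb I\{j=i\}-\big(z_j(x)-\sigma(x,\theta^0)\big)_+.$$

The subtracted term lies in $[0,\log K_0]$. Its $P^0$-mean tends to zero as $\Delta\to\infty$, by the first inequality in (A11) and bounded convergence. Hence $P^0r_i\ge1+6\eta$ for large $\Delta$. Since $|Pr_i-P^0r_i|\le2\varepsilon(N+v+\log K_0)$, (iv) follows for small $\varepsilon$. □

For a list $\vartheta$, let $\bar\vartheta$ be the clustering obtained by normalizing its weights. The set $\Theta^\circ=\{\bar\vartheta:\vartheta\in\prod_jU_j\}$ is compact, contains $\theta^0$, and lies in $\Theta_n$ for large $n$.

**Lemma A2** (Comparison). *Use either uncapped scores, or capped scores with $n$ large. Let $Q$ be a law of pairs with $Q\Lambda<\infty$, and put $S_Q(\theta)=Q\sigma(\cdot,\theta)$. Suppose that every triplet $\xi$ of a clustering $\theta$ satisfies*

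$$Q(s(\cdot,\xi)-b_0)_+\le(1-\delta/2)\pi,\qquad Q(s(\cdot,\xi)-b_i)_+\le(1+2\eta)\pi\ \text{ if }\xi\notin U_i,\tag{A12}$$

*and that*

$$Q(\sigma(\cdot,\theta^0)-b_i)\ge1+3\eta,\tag{A13}$$

*for all $i\ge1$. Then $S_Q(\theta)\le\sup_{\Theta^\circ}S_Q-c\,\mathrm{ex}(\theta)$, with $c=\min\{\delta/2,\eta\}$. If some $U_i$ contains no triplet of $\theta$, then $S_Q(\theta)\le S_Q(\theta^0)-\eta$.*

**Proof.** Suppose that $U_i$ contains no triplet of $\theta$. Integrating $\sigma(\cdot,\theta)\le b_i+\sum_k(s(\cdot,\theta_k)-b_i)_+$ gives

$$S_Q(\theta)\le Qb_i+1+2\eta\le S_Q(\theta^0)-\eta.$$

Otherwise, form $\vartheta$ by choosing one triplet of $\theta$ in each $U_j$. The other triplets have total weight $r\ge\mathrm{ex}(\theta)$. By (A3) and Lemma A1(i),

$$\sigma(\cdot,\theta)\le\sigma(\cdot,\vartheta)+\sum_{\theta_k\text{ outside }\vartheta}(s(\cdot,\theta_k)-b_0)_+.$$

Therefore

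$$S_Q(\theta)\le S_Q(\bar\vartheta)+\log(1-r)+(1-\delta/2)r\le S_Q(\bar\vartheta)-\delta r/2.\qquad\square$$

**Proof of Proposition 5.** Lemma A2 applies to $Q=P$ and every $\theta\in\Theta$. The functions $\sigma(\cdot,\theta)$, $\theta\in\Theta^\circ$, are bounded in $L^2(P)$ and converge almost everywhere when $\theta$ converges. Thus $S$ is continuous on $\Theta^\circ$ and attains its maximum there. This proves (i).

For (ii), consider the sets $\{(x,j):s(x,\xi)-b_i(x,j)>y\}$, indexed by $\xi$, $y$ and $i$. Each is the positivity set of a function in one finite-dimensional vector space. This space is spanned by the polynomials of degree at most two, together with the $b_i$ for qs, or the $e^{-2b_i/p}$ for ls. Such sets form a Vapnik–Chervonenkis class [17].

We use the relative deviation inequality ([18], Theorem 5.1). For a class with shatter coefficients $\mathbb S(n)$, with probability at least $1-u$, the empirical measure $P_n$ satisfies

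$$P_nA-PA\le2\sqrt{P_nA\,\frac{\log\mathbb S(2n)+\log(4/u)}{n}}$$

for all sets $A$ in the class. Take $u=n^{-2}$. For each $\zeta>0$, almost surely and for all large $n$, we obtain

$$P_nA\le(1+\zeta)PA+C_\zeta\frac{\log n}{n}\tag{A14}$$

for all our sets.

By (A7) and the cap, $s_n(\cdot,\xi)-b_i\le C\log n$ on the sample whenever $\pi\le1$. Integrating (A14) over $0\le y\le C\log n$, and using $s_n\le s$, gives

$$P_n(s_n(\cdot,\xi)-b_i)_+\le(1+\zeta)P(s(\cdot,\xi)-b_i)_++C_\zeta'\frac{\log^2n}{n}.\tag{A15}$$

The last term is $o(\underline\pi_n)$. Taking $\zeta$ small proves (A12) for $P_n$, simultaneously for all $\theta\in\Theta_n$.

The functions $\sigma_n(\cdot,\theta^0)$ and $\sigma(\cdot,\theta^0)$ are bounded in absolute value by $C\Lambda$, and agree unless $\Lambda\ge(\log n)/C$. The strong law of large numbers therefore gives

$$P_n(\sigma_n(\cdot,\theta^0)-b_i)\to P(\sigma(\cdot,\theta^0)-b_i)\ge1+5\eta.\tag{A16}$$

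So (A13) holds eventually. Lemma A2 and continuity of $S_n$ on $\Theta^\circ$ prove (ii), and show that $\max_{\Theta_n}S_n=\max_{\Theta^\circ}S_n$. □

**Proof of Proposition 6.** Condition on a sequence of labeled observations for which the preceding conclusions hold, and put $M_n=\max_{\Theta^\circ}S_n$. If $K(m)\ne K_0$, every output of $m$ has excess at least $\underline\pi_n$. By (8),

$$L^{(m)}\le M_n-c\underline\pi_n.\tag{A17}$$

Let $P_n^*$ and $S_n^*$ be the empirical measure and score of one resample. With conditional probability at least $1-n^{-2}$, (A14) holds with $(P_n^*,P_n)$ in place of $(P_n,P)$. Combining the two inequalities and integrating as in (A15) gives (A12) for $P_n^*$, throughout $\Theta_n$.

On the sample, the $b_i$ and the functions $\sigma_n(\cdot,\theta)$, $\theta\in\Theta^\circ$, are bounded in absolute value by $C\log n$. The latter are also Lipschitz in $\theta$ with constant at most $n^C$, by (A7) and the cap. Apply Hoeffding's inequality on an $n^{-C-1}$-net of $\Theta^\circ$, which has polynomial size. With conditional probability at least $1-n^{-2}$,

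$$\sup_{\Theta^\circ}|S_n^*-S_n|+\max_i|P_n^*b_i-P_nb_i|\le Cn^{-1/2}\log^{3/2}n=o(\underline\pi_n).\tag{A18}$$

Together with (A16), this gives (A13) for $P_n^*$.

Suppose that both events occur. By the last assertion of Lemma A2, the output $\hat\theta$ of the method in (M2) has a triplet in every $U_j$. It has exactly $K_0$ triplets, so it lies in $\Theta^\circ$. By (M2) and (A18),

$$S_n(\hat\theta)\ge M_n-o(\underline\pi_n)>M_n-c\underline\pi_n.$$

By Markov's inequality, the conditional probability that this fails for a fraction at least $\alpha/2$ of the resamples is at most $4/(\alpha n^2)$. Outside that event, the lower limit of this method exceeds the bound in (A17). The Borel–Cantelli lemma completes the proof. □

**Proof of Proposition 7.** *Step 1: every clustering can be improved.* Fix $\theta$ and put $u(x)=\sum_ke^{\mathrm{qs}(x,\theta_k)}$. Append the triplet

$$\xi_r=\big(e^au(x_0)r^p,\ x_0,\ r^2I\big),$$

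and put $q_r=e^{\mathrm{qs}(\cdot,\xi_r)}/u$. Since $\sigma(\cdot,\theta)\le\log u$, both point-wise scores change by at least $\chi(q_r)$, where $\chi(q)=q\log q/(1+q)$.

We have $|\chi(q)|\le C\sqrt q$ and $u(x_0)/u(x_0+rv)\le Ce^{Cr^2|v|^2}$. By dominated convergence, as $r\to0$,

$$r^{-p}\int\chi(q_r)f\to f(x_0)\,\mathcal I(a),\qquad\mathcal I(a)=\int\chi\big(e^{a-|v|^2/2}\big)\,dv.$$

As $a\to\infty$, the positive part of the last integrand contributes order $a^{p/2+1}$, and the negative part contributes $O(a^{p/2})$. Fix $a$ with $\mathcal I(a)>0$.

Normalizing the weights costs at most $e^au(x_0)r^p$. Since $u$ has Gaussian tails, the hypothesis provides $x_0$ with $f(x_0)\mathcal I(a)>e^au(x_0)$. For small $r$ the score strictly increases.

*Step 2: degenerate triplets contribute nothing.* Suppose that $\xi_n$, with $\pi_n\le1$, leaves every compact set of triplets. We claim that

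$$P(\mathrm{qs}(\cdot,\xi_n)+N)_+\to0\qquad\text{for every }N.\tag{A19}$$

By (A1) and dominated convergence, it suffices to show that $P(E_n)\to0$ for each $y$, where $E_n=\{\mathrm{qs}(\cdot,\xi_n)>y\}$.

If this fails, then along a subsequence the ellipsoids $E_n$ meet a fixed ball in a volume bounded away from zero. By convexity, these intersections contain balls of a fixed radius. The volumes of the $E_n$ are bounded, so convexity also confines them to a fixed bounded set. Thus their centers are bounded, and their semi-axes are bounded away from zero and infinity. With $a_n=\mathrm{qs}(\mu_n,\xi_n)$, formula (A1) keeps $\pi_n$ away from zero, and $a_n-y$ away from zero and infinity. The subsequence of triplets therefore stays in a compact set, a contradiction.

*Step 3: at most $K$ clusters.* Take any sequence $\theta^n$ with $K(\theta^n)\le K$. Along a subsequence the length is constant, and each triplet either converges or leaves every compact set. Let $\vartheta^n\to\vartheta$ be the convergent sublist, with score $-\infty$ if it is empty. By (A3),

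$$\sigma(\cdot,\theta^n)\le\max\{\sigma(\cdot,\vartheta^n),-N\}+\sum_{\theta_k^n\text{ outside }\vartheta^n}(\mathrm{qs}(\cdot,\theta_k^n)+N)_+.\tag{A20}$$

Integrate, use (A19), and let first $n$ and then $N$ tend to infinity. If $\vartheta$ is empty, then $S(\theta^n)\to-\infty$. Otherwise,

$$\limsup_nS(\theta^n)\le S(\vartheta)\le S(\bar\vartheta).$$

Hence $S^{(K)}=\sup_{K(\theta)\le K}S(\theta)$ is attained. By Step 1, some $\theta'$ has $S(\theta')>S^{(K)}$.

The same argument applies to $S_n$, with capped scores in (A20). On compact parameter sets the cap is eventually inactive. The first term in (A20) is continuous in the parameters and has envelope $C(1+|x|^2)$, so it obeys a uniform strong law. The other terms are controlled by (A19) and by (A15) with the constant baseline $-N$, whose proof needs no tail condition.

These uniform statements hold on a single event of probability one, for all integers $N$ and a countable exhaustion by compact sets. On that event they apply to any subsequence of near-maximizers, and give

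$$\limsup_n\sup_{K(\theta)\le K}S_n(\theta)\le S^{(K)}.$$

Since $S_n(\theta')\to S(\theta')$, (9) follows. Finally, $\theta'\in\Theta_n$ for large $n$, which gives the divergence. □

**Proof of Proposition 8.** Put $\kappa(v)=g_*((v/\omega)^{2/p})$ and $\ell(v)=\log(v\kappa(v))$. The function $\kappa$ is nonincreasing and integrates to one on $(0,\infty)$. Hence $\ell\le0$, and $\ell(v)\to-\infty$ as $v\to0$ or $v\to\infty$.

Let $Y$ have density proportional to $(1-|x|^2)_+$, and put $\varphi(D)=\mathbb E\,\ell(\omega|Y|^p/D)$. Then $\varphi$ is finite and nonpositive. By Fatou's lemma, it tends to $-\infty$ as $D\to0$ or $D\to\infty$. Let $X$ equal $Y$ or $RY$ with equal probabilities, and put $V=\omega|X|^p$. The law of $X$ is a single cluster in the sense of Definition 1.

Among sets of a given volume, the centered ball has the largest probability under this law. Apply this to the level sets of a triplet with weight one and $(\det\Sigma)^{1/2}=D$. Its expected score is at most that of the centered spherical triplet with the same determinant, namely

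$$\tfrac12\varphi(D)+\tfrac12\varphi(D/R^p)-\mathbb E\log V.$$

As $R\to\infty$, the sum of the first two terms tends to $-\infty$ uniformly in $D$.

By (A3), the clustering with triplets $(\tfrac12,0,I)$ and $(\tfrac12,0,R^2I)$ has score at least

$$\varphi(1)-2\log2-\mathbb E\log V.$$

For large $R$ it therefore beats every one-cluster solution. □
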